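\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\def\bbeta{{\bm\beta}}
\def\btheta{{\bm\theta}}
\def\bvt{{\bm\vartheta}}
\def\bx{{\bm x}}
\def\bz{{\bm z}}
\def\bw{{\bm w}}
\def\bv{{\bm v}}

\begin{document}
\title{\large\bf A Short Proof of Asymptotic Normality for Heterogeneous\\
Matched Pairs Data with Probit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When matched pairs differ greatly from one another, few pairs have discordant
binary responses. Wang, Gao and Tang estimated the treatment effect in a probit
model from these pairs, and their main theorem states that the estimator is
asymptotically normal. This article gives a short, self-contained proof. The
log-likelihood is shown to be concave, and one calculation compares the
discordant pairs with a sample from a fixed binary regression model. Chebyshev's
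inequality and the central limit theorem then give consistency and asymptotic
normality. Second moments of the covariates suffice, and the symmetry condition
of the original theorem is not needed.
\end{abstract}

\section{Introduction}

Medical treatments are often compared within matched pairs, such as twins, so
that the features shared by a pair do not confound the comparison. Call the two
subjects $A$ and $B$, let $\bx^A,\bx^B\in\mathbb R^k$ be their covariates, and
put $D=1$ if $A$ is treated and $D=0$ if $B$ is treated. For binary responses the
probit model is
\begin{equation}\label{model}
Y^A=I(\bbeta^\top\bx^A+\lambda D+\tau+\epsilon^A>0),\qquad
Y^B=I(\bbeta^\top\bx^B+\lambda(1-D)+\tau+\epsilon^B>0),
\end{equation}
with treatment effect $\lambda$, unobserved group effect $\tau$ and standard
normal errors $\epsilon^A,\epsilon^B$.

For logistic errors, conditioning on $Y^A\ne Y^B$ removes $\tau$ exactly
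(Chamberlain, 1980), and Magnac (2004) characterized the error distributions with
this property. For normal errors, Gao {\it et al.} (2017) observed that $\tau$ is
removed in the limit as its scale grows. Wang {\it et al.} (2017) used this idea
to estimate $(\bbeta,\lambda)$ in (\ref{model}). Their proof of asymptotic
normality rests on three limit lemmas, for the number of discordant pairs, the
log-likelihood and the score. Each lemma has its own expansion of the probit
integrals, and the last also expands a characteristic function. The step from
pointwise convergence to consistency, the limit of the Hessian and the order of
the Taylor remainder are asserted without details.

Two observations shorten the argument and also supply those steps. First, the
link function is log-concave, so no limit of the log-likelihood is needed.
Second, a pair is discordant when $\tau$ falls in an interval whose centre and
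length are conditionally independent. Replacing the density of $\tau$ by its
value at the centre gives, in one formula, the frequency of discordant pairs,
their distribution and the bias of the score.

The use of concavity in likelihood asymptotics is classical; see Pratt (1981),
Haberman (1989) and Hjort and Pollard (1993). So is the passage of log-concavity
from a density to its distribution function (Bagnoli and Bergstrom, 2005). The
link is the distribution function whose quantiles are the normal expectiles, and
the density of such a distribution was given by Jones (1994). We prove the facts
that we need from these sources.

Section 2 states the theorems and compares their hypotheses with the original
ones. Section 3 shows that a tail condition, unstated in the original theorem,
cannot be omitted. Section 4 concludes, and the Appendix contains the proofs.

\section{Probit Model and Estimator}

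We observe $n$ independent copies of $(\bx^A,\bx^B,D,Y^A,Y^B)$ from
(\ref{model}). The four quantities $(\bx^A,\bx^B,D)$, $\tau$, $\epsilon^A$ and
$\epsilon^B$ are independent, and only the law of $\tau$ depends on $n$. Write
$$
\btheta=\binom{\bbeta}{\lambda},\qquad \bz=\binom{\bx^A-\bx^B}{2D-1},\qquad
t=\btheta^\top\bz,\qquad s=Y^A-Y^B,\qquad \bw=s\bz .
$$
A pair is discordant if $s\ne0$, and $N=k_n^2$ is the number of such pairs. With
$Z=\epsilon^A-\epsilon^B\sim N(0,2)$, define
$$
g(x)=E(x+Z)_+=x\,\Phi\Big(\frac{x}{\sqrt2}\Big)+\frac{e^{-x^2/4}}{\sqrt\pi},
\qquad K(x)=g(x)+g(-x),\qquad p(x)=\frac{g(x)}{K(x)} .
$$
The function $G(x)$ of Wang {\it et al.} (2017) is $\sqrt\pi\,g(-x)$. Since
$1-p(x)=p(-x)$, their estimator $\hat\btheta$ is the maximizer over
$\bvt\in\mathbb R^{k+1}$ of
\begin{equation}\label{lik}
L(\bvt)=\prod_{i=1}^n p(\bvt^\top\bz_i)^{Y_i^A(1-Y_i^B)}
\{1-p(\bvt^\top\bz_i)\}^{(1-Y_i^A)Y_i^B}=\prod_{i:\,s_i\ne0}p(\bvt^\top\bw_i).
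\end{equation}
We set $\hat\btheta=0$ if there is no unique maximizer. Fubini's theorem gives
$\int\Phi(x+v)\Phi(-y-v)\,dv=g(x-y)$. Hence their weight
$K(\btheta;\bx^A,\bx^B,D)$ is $K(t)$, and their constants are
$$
c=E\,K(t),\qquad
\Sigma=E\left[\frac{K(t)\,p'(t)^2}{p(t)\{1-p(t)\}}\,\bz\bz^\top\right].
$$

\noindent{\bf Assumption:} The density of $\tau$ is
$\sigma^{-1}h\{(x-\mu)/\sigma\}$, where $\mu$ is fixed and $\sigma=an^\alpha$
with $a>0$ and $0<\alpha<1$. Moreover,
\begin{description}
\item (a) the density $h$ is continuously differentiable and $h(0)>0$;
\item (b) $E\,\bz\bz^\top$ is finite and positive definite;
\item (c) $\bbeta^\top(\bx^A+\bx^B)$ has finite variance, or $h'$ is bounded.
\end{description}

\noindent{\bf Theorem 1.} (Consistency) Under the Assumption, $L$ has a unique
maximizer with probability tending to one, and
$\hat\btheta\xrightarrow{p}\btheta$.

\medskip
\noindent{\bf Theorem 2.} (Asymptotic Normality) Under the Assumption with
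$\alpha\ge1/2$, the matrix $\Sigma$ is finite and positive definite, and
$$
k_n(\hat\btheta-\btheta)\xrightarrow{\ d\ }N(0,c\Sigma^{-1}).
$$
If $h'$ is bounded, $\alpha>1/3$ suffices.

\medskip
The case $\alpha=1/2$ is the main result, Theorem 3, of Wang {\it et al.}
(2017). They assume that $\bx^A-\bx^B$ has a positive definite covariance matrix
and that $0<P(D=1\mid\bx^A,\bx^B)<1$, which implies (b). Indeed, if
$\bv^\top(\bx^A-\bx^B)+v_0(2D-1)=0$ almost surely, then
$\bv^\top(\bx^A-\bx^B)\pm v_0=0$ almost surely for both signs, so $v_0=0$ and
$\bv=0$. Their further condition, symmetry of $\bx^A-\bx^B$ given $D=0$, is not
used here.

The rest of our hypotheses make explicit what their proof takes for granted. It
treats $\tau$ as independent of the covariates, divides by $h(0)$, and integrates
over the covariates an expansion of $h$ about $0$. The last step needs a tail
condition such as (c), and by Section 3 the theorem is false without one.
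Condition (c) is automatic when the covariates have finite second moments.
Theorem 1 is their Theorem 2, which is stated there without regularity conditions
and argued for convergence in probability.

\section{An Example}

This example is not used in the proofs. It satisfies (a), (b) and every stated
hypothesis of the original theorem, but $\hat\btheta$ is inconsistent.

Take $k=1$, $\beta=1$, $\lambda=\mu=0$ and $\sigma=\sqrt n$. Let
$x^A=M+\Delta/2$ and $x^B=M-\Delta/2$, where $M,\Delta,D$ are independent and
$\Delta$ and $2D-1$ are fair signs. For $j\ge1$ put $\sigma_j=4^{j^2}$, and let
$M=-j\sigma_j$ with probability $\pi_j\propto2^{-j^2}$. Let
$h=\sum_{j\ge0}2^{-j-1}h_j$, where $h_0$ is the standard normal density and, for
$j\ge1$, $h_j$ is a smooth density supported within $\sigma_j^{-2}$ of $j$.

Consider $n=\sigma_j^2$ as $j\to\infty$. With probability $e_j=2^{-j-1}\pi_j$ we
have $M=-j\sigma_j$ and $\tau/\sigma$ is drawn from $h_j$, and then
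$|M+\tau|\le1/\sigma_j$. A discordant pair can arise in three other ways. The
component $h_0$ contributes probability $O(1/\sigma_j)$. The event
$M<-j\sigma_j$ contributes $O(2^{-(j+1)^2})$. In all remaining cases
$|M+\tau|\ge\sigma_j/2$ for large $j$, which contributes $O(1/\sigma_j)$. All
three are $o(e_j)$, while $ne_j\to\infty$. Thus $N\to\infty$ in probability, and
the proportion of discordant pairs with $s=\Delta$ tends in probability to
$$
\rho=\frac{\Phi(1/2)^2}{\Phi(1/2)^2+\Phi(-1/2)^2}\approx0.834,
\qquad\mbox{whereas}\qquad p(1)\approx0.857 .
$$
So $N^{-1}\partial\log L/\partial\beta$ at $\btheta$ tends to
$p'(1)\{\rho-p(1)\}/\{p(1)p(-1)\}\ne0$. Since $\bz$ is bounded, this derivative
has a fixed Lipschitz constant near $\btheta$. With probability tending to one,
therefore, a fixed neighbourhood of $\btheta$ contains no maximizer of $L$.

\section{Conclusion}

Given their number, the discordant pairs are an independent sample from a law
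close to that of a binary regression with a log-concave link. The estimator of
Wang {\it et al.} (2017) maximizes the likelihood of that regression, and
$\Sigma/c$ is its Fisher information. The approximation biases the score by
$O(1/\sigma)$, which is negligible when $\sqrt N/\sigma\to0$.

\section*{Appendix. Proofs}

Let $\psi=p'/p$, and put
$$
\bar g(x)=E[\{1+(x+Z)^2\}I(x+Z>0)]\ge g(x),\qquad
u(x)=\sup_{|y-x|\le(1+|x|)/2}\{\psi(y)+\psi(y)^2+|\psi'(y)|\}.
$$

\noindent{\bf Lemma A1.} We have $\psi>0$ and $\psi'<0$ on $\mathbb R$, and the
product $\bar g u$ is bounded.

\medskip
\noindent{\bf Proof:} Let $\kappa=\pi^{-1/2}$. The formula for $g$ gives
$K''=\kappa e^{-x^2/4}$, $K=xK'+2K''$ and $p=1/2+x/(2K)$. Hence
$$
p'=\frac{K''}{K^2}>0,\qquad m:=\frac{p''}{p'}=-\frac x2-\frac{2K'}{K},\qquad
m'=-\frac12+\frac{2(K')^2}{K^2}-\frac{2K''}{K}.
$$
The function $K$ is even, $K(0)=2\kappa$ and $0<K''\le\kappa$. So for $x\ge0$,
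$$
K'(x)^2=2\int_0^xK'K''\le2\kappa\{K(x)-2\kappa\}\le K(x)^2/4 .
$$
By symmetry $|K'|\le K/2$ everywhere, and thus $m'<0$. It follows that
$p'(x)=\int_{-\infty}^x mp'>m(x)p(x)$, so $\psi'=\psi(m-\psi)<0$.

For the bound, note that $m=-x/2+O(1)$. As $x\to\infty$ we have $p\to1$ and
$K\ge x$, so $\psi$ and $\psi'$ are $O(e^{-x^2/4})$. Hence
$u(x)=O(e^{-(x-1)^2/16})$, while $\bar g(x)=O(x^2)$. As $x\to-\infty$,
l'H\^opital's rule applied to $(p'/|x|)/p$ gives
$\lim\psi/|x|=\lim(m/|x|+x^{-2})=1/2$. Hence $u(x)=O(x^2)$, while
$\bar g(x)\le\bar g(0)e^{-x^2/4}$ by comparing the densities of $x+Z$ and $Z$ on
$(0,\infty)$. \hfill$\Box$

\medskip
Let $Q_n$ be the law of $\bw$ given $s\ne0$. Writing $Q\varphi$ for
$\int\varphi\,dQ$, define a probability law $Q$ by
$$
Q\varphi=c^{-1}E\{g(t)\varphi(\bz)+g(-t)\varphi(-\bz)\}.
$$
The score of a discordant pair is $S(\bw)=\bw\,\psi(\btheta^\top\bw)$. By Lemma
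A1 and (b), the function $|\bw|^2u(\btheta^\top\bw)$ is $Q$-integrable, and
therefore so is $|S|^2$. We have $g\psi^2=K(p')^2/p$ and
$-g\psi'=g\psi^2-Kp''$, where $K$ and $p'$ are even and $p''$ is odd. This gives
\begin{equation}\label{info}
Q\,SS^\top=-Q\{\bw\bw^\top\psi'(\btheta^\top\bw)\}=\Sigma/c .
\end{equation}
In particular $\Sigma$ is finite, and it is positive definite by (b).

\medskip
\noindent{\bf Lemma A2.} Let the Assumption hold with $h'$ bounded. Then
\begin{description}
\item (i) $\sigma P(s\ne0)\to c\,h(0)$;
\item (ii) $Q_n\le c_1Q$ for a constant $c_1$ and all large $n$, and
$Q_n\varphi\to Q\varphi$ for every $Q$-integrable $\varphi$;
\item (iii) $Q_nS=O(1/\sigma)$.
\end{description}

\noindent{\bf Proof:} Put $T=t+Z$ and
$C=\{\bbeta^\top(\bx^A+\bx^B)+\lambda+\epsilon^A+\epsilon^B\}/2$. The two latent
variables in (\ref{model}) are $\tau+C\pm T/2$, so almost surely
\begin{equation}\label{interval}
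s=\pm1\quad\Longleftrightarrow\quad|\tau+C|<\pm T/2 .
\end{equation}
Integrating out $\tau$ gives
$$
q_\pm:=\sigma P(s=\pm1\mid\bz)
=E\left[\int_{|y|<\pm T/2}h\Big(\frac{y-C-\mu}{\sigma}\Big)dy\ \Big|\ \bz\right].
$$
A Lipschitz density is bounded, so $q_\pm\le\|h\|_\infty\,g(\pm t)$. Since
$\epsilon^A-\epsilon^B$ and $\epsilon^A+\epsilon^B$ are independent, $T$ and $C$
are independent given $\bz$. Replacing the integrand by its value at $y=0$
therefore yields
\begin{equation}\label{key}
|q_\pm-\bar h_n\,g(\pm t)|\le\frac{\|h'\|_\infty}{\sigma}\,\bar g(\pm t),
\qquad
\bar h_n:=E\Big[h\Big(\frac{-C-\mu}{\sigma}\Big)\ \Big|\ \bz\Big]\to h(0)
\quad\mbox{a.s.}
\end{equation}
Now $\sigma P(s\ne0)\,Q_n\varphi=E\{q_+\varphi(\bz)+q_-\varphi(-\bz)\}$, so (i)
and (ii) follow from the bound on $q_\pm$ and dominated convergence. For
$\varphi=S$ the right side is $E[\bz\{q_+\psi(t)-q_-\psi(-t)\}]$. The main terms
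from (\ref{key}) cancel because $g\psi=Kp'$ is even. The remainder is
$O(1/\sigma)$ because $\bar g\psi$ is bounded. \hfill$\Box$

\medskip
We first prove both theorems for bounded $h'$. The count $N$ is binomial, with
mean $EN\sim c\,h(0)n/\sigma\to\infty$ by Lemma A2. So $N$ lies in $[EN/2,2EN]$
with probability tending to one, and it suffices to argue conditionally on $N$,
along an arbitrary sequence of values in this range. The vectors
$\bw_1,\dots,\bw_N$ of the discordant pairs are then independent with law $Q_n$.
By Lemma A2(ii) and Chebyshev's inequality,
\begin{equation}\label{lln}
\frac1N\sum_{i=1}^N\varphi(\bw_i)\xrightarrow{\ p\ }Q\varphi
\qquad\mbox{whenever }Q|\varphi|^2<\infty .
\end{equation}

\noindent{\bf Proof of Theorem 1:} By Lemma A1 and (\ref{lik}), $l=N^{-1}\log L$
is concave. By (b), we can choose $R$ so that
$H_0=Q\{\bw\bw^\top I(|\bw|\le R)\}$ is positive definite. Since
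$QS=\lim Q_nS=0$, (\ref{lln}) gives
\begin{equation}\label{UH}
U:=\nabla l(\btheta)=\frac1N\sum_{i=1}^NS(\bw_i)\xrightarrow{\ p\ }0,\qquad
H:=\frac1N\sum_{i=1}^N\bw_i\bw_i^\top I(|\bw_i|\le R)\xrightarrow{\ p\ }H_0 .
\end{equation}
On the unit ball about $\btheta$ we have $-\nabla^2l\succeq\gamma H$, where
$\gamma=\min\{-\psi'(x):|x|\le R(1+|\btheta|)\}>0$. So there is a constant $b>0$
such that, with probability tending to one, $l$ is strictly concave on this ball,
$|U|<b$, and
$$
l(\btheta+\bv)-l(\btheta)\le|U||\bv|-b|\bv|^2\qquad(|\bv|\le1).
$$
The left side is then negative for $|U|/b<|\bv|\le1$, and by concavity for
$|\bv|>1$ too. Hence $l$ has a unique maximizer, and
\begin{equation}\label{rate}
|\hat\btheta-\btheta|\le|U|/b .
\end{equation}
Together with (\ref{UH}), this proves consistency. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem 2:} By Lemma A2 and (\ref{info}), the covariance
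matrix of $S$ under $Q_n$ tends to $\Sigma/c$, and
$\sqrt N\,Q_nS=O(n^{(1-3\alpha)/2})\to0$. Lindeberg's condition holds because
$Q_n\le c_1Q$ and $Q|S|^2<\infty$. The central limit theorem gives
$$
\sqrt N\,U\xrightarrow{\ d\ }N(0,\Sigma/c),
$$
and then $\hat\btheta-\btheta=O_p(N^{-1/2})$ by (\ref{rate}). With
$d_i=(\hat\btheta-\btheta)^\top\bw_i$, the equation $\nabla l(\hat\btheta)=0$
reads
$$
U=J(\hat\btheta-\btheta),\qquad
J=-\frac1N\sum_{i=1}^N\bw_i\bw_i^\top\int_0^1\psi'(\btheta^\top\bw_i+yd_i)\,dy .
$$
It remains to show that $J\xrightarrow{p}\Sigma/c$.

Since $g(x)\le|x|+1$, the function $\zeta(\bw)=|\bw|/(1+|\btheta^\top\bw|)$ is
square integrable under $Q$. For each $\delta>0$, therefore,
$P\{\max_i\zeta(\bw_i)>\delta\sqrt N\}\le c_1N\,Q(\zeta>\delta\sqrt N)\to0$. So,
with probability tending to one, $|d_i|\le(1+|\btheta^\top\bw_i|)/2$ for every
$i$. On this event the $i$th summand of $J$ has norm at most
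$|\bw_i|^2u(\btheta^\top\bw_i)$.

Fix $r>0$. On the same event, the part of $J$ with $|\bw_i|>r$ is bounded by a
variable whose mean is at most
$c_1Q\{|\bw|^2u(\btheta^\top\bw)I(|\bw|>r)\}$, and this tends to $0$ as
$r\to\infty$. In the other part $|d_i|\le r|\hat\btheta-\btheta|\xrightarrow{p}0$.
By continuity of $\psi'$ and (\ref{lln}), that part tends in probability to
$-Q\{\bw\bw^\top\psi'(\btheta^\top\bw)I(|\bw|\le r)\}$. Letting $r\to\infty$ and
using (\ref{info}) gives $J\xrightarrow{p}\Sigma/c$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorems 1 and 2 for unbounded $h'$:} In this case (b) and
(c) show that $W=|C+\mu|+|T|$ is square integrable. Choose a compactly supported,
continuously differentiable density $\tilde h$ equal to $h$ on $[-1,1]$. Form a
second sample by redrawing each $(\tau_i-\mu)/\sigma$ that lies outside $[-1,1]$
from $\tilde h$, conditioned to lie outside $[-1,1]$. The second sample follows
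the model with $\tilde h$, so the proofs above apply to it. By (\ref{interval}),
a redrawn pair with $W_i\le\sigma$ is concordant in both samples. Thus $s_i$ can
change only if $W_i>\sigma$.

If $\alpha\ge1/2$, then $nP(W>\sigma)\to0$. With probability tending to one the
two samples have the same $N$ and $L$, and both theorems follow.

If $\alpha<1/2$, only Theorem 1 is claimed, and its proof needs only (\ref{UH}).
In either sample, a pair contributes at most
$V=R^2+|\bz|\,\psi(t\,{\rm sgn}\,T)$ in norm to each sum in (\ref{UH}), and
$EV^2<\infty$ by Lemma A1. The sums for the two samples therefore differ by at
most $2\sum_{i=1}^nV_iI(W_i>\sigma)$, whose mean is at most
$2(n/\sigma)E\{VW\,I(W>\sigma)\}=o(n/\sigma)$. The second sample's count is of
exact order $n/\sigma$ in probability. If we normalize $l$, $U$ and $H$ by that
count, then (\ref{UH}) holds for the original sample, and Theorem 1 follows.
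\hfill$\Box$

\section*{References}
\begin{description}
\item Bagnoli, M., Bergstrom, T., 2005. Log-concave probability and its
applications. {\sl Economic Theory.} {\bf 26}, 445--469.
\item Chamberlain, G., 1980. Analysis of covariance with qualitative data.
{\sl The Review of Economic Studies.} {\bf 47}, 225--238.
\item Gao, W., Bergsma, W., Yao, Q., 2017. Estimation for dynamic and static
panel probit models with large individual effects. {\sl Journal of Time Series
Analysis.} {\bf 38}, 266--284. arXiv:1409.7776.
\item Haberman, S.J., 1989. Concavity and estimation. {\sl The Annals of
Statistics.} {\bf 17}, 1631--1661.
\item Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex
processes. Research report. arXiv:1107.3806.
\item Jones, M.C., 1994. Expectiles and M-quantiles are quantiles.
{\sl Statistics and Probability Letters.} {\bf 20}, 149--153.
\item Magnac, T., 2004. Panel binary variables and sufficiency: generalizing
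conditional logit. {\sl Econometrica.} {\bf 72}, 1859--1876.
\item Pratt, J.W., 1981. Concavity of the log likelihood. {\sl Journal of the
American Statistical Association.} {\bf 76}, 103--106.
\item Wang, J., Gao, W., Tang, M.-L., 2017. Estimation of treatment effects for
heterogeneous matched pairs data with probit models. arXiv:1711.02288. Published
in {\sl Scandinavian Journal of Statistics} {\bf 46} (2019), 575--594. Theorem
numbers and comparisons above refer to the arXiv version.
\end{description}

\end{document}
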